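# A phase transition at $p=d$ in the law of robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ Gaussian points in $\mathbb R^d$ with noisy labels, consider a model that fits the labels below the noise level. The law of robustness of Bubeck and Sellke says that if the model has $P$ parameters of polynomial magnitude, then its Lipschitz constant is at least about $\sqrt{nd/P}$. We determine when this law survives if the Lipschitz constant is replaced by the $L^p$ norm of the gradient and the bound on the parameters is dropped. For classes of pseudo-dimension $V$, we show that (a) when $p>d$, the norm is at least of order $\sqrt{nd/V}$, with no logarithmic loss; and (b) when $p\le d$, it can be arbitrarily small already for $V=n$. In particular, ReLU networks of any fixed depth obey the law however large their weights are, which answers a question of Bubeck and Sellke. The transition also occurs within a single ReLU architecture of constant depth and size $O(n)$. Finally, for models described by $b$ bits per sample, with $\log n\lesssim b\le d$, the optimal norm is $\sqrt{d/b}\,e^{-\Theta(b/p)}$ up to constants. Finite precision therefore moves the transition from $p=d$ down to $p\asymp b$.

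## 1 Introduction

Neural networks are routinely trained with far more parameters than are needed to memorize their training sets. One proposed explanation is that the extra parameters are needed to memorize *smoothly*. How convincing this explanation is depends on how smoothness and model size are measured.

This paper identifies the gradient norms for which it holds. Suppose that we observe $n$ independent pairs $(x_i,y_i)$, where the $x_i$ are $d$-dimensional with norm about one and the labels have noise variance $\sigma^2$. We say that $f$ *fits* the data if
$$\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2\le\sigma^2-\varepsilon. \tag{1}$$
Bubeck, Li and Nagaraj [BLN21] conjectured that a two-layer network with $k$ neurons that fits random labels has Lipschitz constant $\Omega(\sqrt{n/k})$. Bubeck and Sellke [BS21] proved a general *law of robustness*: for a smoothly parametrized class with $P$ parameters of polynomial magnitude, condition (1) forces
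$$\operatorname{Lip}(f)\ge\widetilde\Omega\big(\varepsilon\sqrt{nd/P}\big). \tag{2}$$

This theorem has two limitations. The first is the bound on the parameters. Bubeck and Sellke show that it cannot be dropped in general, using a three-layer network whose activation comes from the Kolmogorov–Arnold theorem. They ask whether ReLU networks admit a similar example. The second is that the Lipschitz constant is a supremum, so the large gradient in (2) might occur only on a negligible set. The mean squared gradient does not have this defect, but it obeys no such law, as one can see from the sums of bumps in [BS21].

We study both issues through the seminorms
$$\|\nabla f\|_p=\Big(\int|\nabla f|^p\,d\mu\Big)^{1/p},\qquad 1\le p\le\infty,$$
where $\mu$ is the input distribution. They increase with $p$, and $p=\infty$ gives the Lipschitz constant. The problem is to find the exponents for which a law of robustness holds, with and without a bound on the weights.

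**Our contributions:** We measure the size of a class by its pseudo-dimension $V$, which ignores the magnitude of the weights. For Gaussian inputs and every $p>d$, we prove that (1) forces
$$\|\nabla f\|_p\gtrsim\sqrt{nd/V},$$
with a constant depending only on $\varepsilon$ and $p/d$. This rate is optimal. The result extends to the sphere and to strongly log-concave inputs, and it applies to deep ReLU networks with arbitrary weights. To our knowledge it is new even for $p=\infty$.

We then show that the condition $p>d$ is exact. At $p=d$, classes of pseudo-dimension $n$ can interpolate with arbitrarily small gradient norm. For $p\le(1-\beta)d$ and $n\ge d^2$, ReLU networks with $O(n/\beta)$ weights and depth $O(1/\beta)$ also escape the law. These networks use weights of very high precision, and our last result shows that they must.

## 2 Data model and function classes

Throughout, $d\ge8$, $n\ge2$ and $\varepsilon\in(0,1]$. The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim\mu=N(0,I_d/d)$ and $y_i\in[-1,1]$. We set
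$$\xi_i=y_i-\mathbb E[y_i\mid x_i],\qquad\sigma^2=\mathbb E\,\xi_i^2 .$$
The noise may depend on the input. For independent uniform signs, every interpolant satisfies (1) with $\varepsilon=1$.

Function classes are fixed before the data are drawn. They consist of locally Lipschitz functions, so gradients exist almost everywhere. The letters $c,C$ denote positive universal constants that may change from line to line.

**Pseudo-dimension.** A class $\mathcal F$ shatters the pairs $(z_1,t_1),\dots,(z_m,t_m)$ if $(\mathbf 1\{f(z_j)>t_j\})_{j\le m}$ takes all $2^m$ values as $f$ ranges over $\mathcal F$. The pseudo-dimension is the largest such $m$. It does not increase when we compose with a fixed map of the inputs or a fixed nondecreasing map of the outputs.

Consider a feedforward ReLU architecture with $P$ weights (biases included), $U$ units and depth $D$. As the weights range over all of $\mathbb R^P$, the resulting class has pseudo-dimension
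$$V\le CPD\log(U+1), \tag{3}$$
by the upper bound of Bartlett, Harvey, Liaw and Mehrabian [BHLM19].

## 3 A law of robustness for Sobolev norms

Our first result is a lower bound that assumes nothing about how the class is parametrized.

**Theorem 3.1.** *Let $\mathcal F$ have pseudo-dimension at most $V$, where $V\ge1$. Let $p\in(d,\infty]$ and $\alpha=1-d/p$. With probability at least $1-e^{-d}-Ce^{-cn\varepsilon^2}$, every $f\in\mathcal F$ that fits the data satisfies*
$$\|\nabla f\|_p\ \ge\ c\,\varepsilon\alpha\sqrt{\frac{nd}{V+n\log(1/\varepsilon)+n/\alpha}} . \tag{4}$$
*On the same event, no $f\in\mathcal F$ fits the data if $V\le c\varepsilon^2n$. Consequently, for every $V$, each fitting function satisfies*
$$\|\nabla f\|_p\ge c_{\varepsilon,\alpha}\sqrt{nd/V},$$
*where $c_{\varepsilon,\alpha}>0$ depends only on $\varepsilon$ and $\alpha$ and is nondecreasing in $\alpha$.*

The proof is in Appendix A. Section 5 gives a matching upper bound for $Cn\log n\le V\le nd$.

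### 3.1 Main ideas of the proof

As in [BS21], a function that fits the data must correlate with the noise. The new ingredient is the following bound on this correlation.

**Lemma 3.1.** *Let $p,\alpha,V$ be as above and let $0<s\le1$. Let $\mathcal F$ be a class of pseudo-dimension at most $V$ whose members satisfy $|f|\le1$ and $\|\nabla f\|_p\le s\sqrt d$. With probability at least $1-e^{-d}-e^{-n}$,*
$$\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\xi_i\big(f(x_i)-\mathbb E f\big)\le\frac{Cs}{\alpha}\sqrt{\frac Vn+\log\frac3s+\frac1\alpha}.$$

The proof of (2) takes a union bound over a net in the uniform norm, but pseudo-dimension does not control such nets. Ordinary symmetrization does not help either, because for $V\ge n$ the $n$ values $f(x_i)$ may be unconstrained. We therefore pass from $n$ values to $nd$ partial derivatives.

Using the Gaussian rotation of Maurey and Pisier [Pis86], we write $f(x_i)-\mathbb Ef$ as an integral along a random arc from $x_i$ to a fresh Gaussian point. At each angle $\theta$, the velocities of the $n$ arcs are independent of their positions. Given the positions, the smoothed gradients of functions in $\mathcal F$ form a subset of $\mathbb R^{nd}$ with entropy about $V$. Their normalized correlation with the velocities is therefore at most about $\sqrt{V/(nd)}$.

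It remains to bound the gradients themselves, which $f$ may concentrate near the data. At angle $\theta$, the arc from $x_i$ is spread over a region of relative volume about $\theta^d$, so Hölder's inequality loses a factor $\theta^{-d/p}$. As in Morrey's inequality, this factor is integrable exactly when $p>d$. Appendix B contains the details.

## 4 Consequences and counterexamples

We first apply Theorem 3.1 to other input distributions and to networks. We then show that its condition on $p$ is necessary.

### 4.1 The relevant dimension is the latent one

Suppose that $x_i=T(z_i)$, where $z_i\sim\mu$ and $T$ is an $L$-Lipschitz map from $\mathbb R^d$ into a metric space. Interpret $|\nabla f|$ as the local slope of $f$, and compute its norm under the law of $x_i$. The class $\mathcal F\circ T$ has pseudo-dimension at most $V$, and $|\nabla(f\circ T)|\le L\,|\nabla f|\circ T$. Hence Theorem 3.1 holds with its lower bound divided by $L$, whatever the ambient dimension.

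Caffarelli's contraction theorem [Caf00] supplies such maps. It states that a probability density $e^{-\Phi}$ on $\mathbb R^d$, with $\Phi(z)-\kappa d|z|^2/2$ convex and possibly infinite, is the image of $\mu$ under a $\kappa^{-1/2}$-Lipschitz map.

This also covers the uniform measure on the unit sphere $S^d\subset\mathbb R^{d+1}$, with $L=2$. Indeed, the exponential map of the sphere is 1-Lipschitz. It carries the density proportional to $(\sin|z|/|z|)^{d-1}$ on $\{|z|<\pi\}$ to the uniform measure. The series $\log(r/\sin r)=r^2/6+\cdots$ has nonnegative coefficients, so we may take $\kappa=(d-1)/(3d)\ge1/4$.

### 4.2 Large weights do not help ReLU networks for $p>d$

Combining Theorem 3.1 with (3) gives the following.

**Corollary 4.1.** *Let the inputs have law $\mu$ or be uniform on $S^d$. Fix $p>d$ and a ReLU architecture with $P$ weights, $U$ units and depth $D$. With the probability stated in Theorem 3.1, every choice of real weights that fits the data satisfies*
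$$\operatorname{Lip}(f)\ge\|\nabla f\|_p\ge c_{\varepsilon,\alpha}\sqrt{\frac{nd}{PD\log(U+1)}}.$$

Thus the counterexample of [BS21] has no analogue among ReLU networks of bounded depth. For two-layer ReLU networks with $k$ neurons, the bound is of order $\sqrt{n/(k\log(k+1))}$. This is the rate conjectured in [BLN21], up to a factor $\sqrt{\log(k+1)}$.

### 4.3 There is no law for $p\le d$

When $p\le d$, one can interpolate at negligible cost by placing a narrow spike at each data point. Nadler, Srebro and Zhou [NSZ09] use such spikes for $p=2$. El Alaoui et al. [ECRWJ16] use conical spikes for $p<d$ and logarithmic spikes for $p=d$.

A radial spike takes $d$ parameters to locate, so these examples have size $nd$. We build the logarithmic spike from nested dyadic cubes instead. Each spike then adds only one to the pseudo-dimension.

**Theorem 4.1.** *For every $\eta\in(0,1)$, there is a class of Lipschitz functions of pseudo-dimension at most $n$ with the following property. With probability at least $1-\eta$, every labeling of $x_1,\dots,x_n$ by signs is interpolated by a member $f$ with $\|\nabla f\|_p\le\eta$ for all $p\le d$.*

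The proof is in Appendix C. Together, Theorems 3.1 and 4.1 show that a positive lower bound in terms of the pseudo-dimension exists if and only if $p>d$.

### 4.4 Small ReLU networks escape the law for $p<d$

The failure is not confined to specially designed classes.

**Theorem 4.2.** *For every $\beta\in(0,1)$ and integer $B\ge2$, there is a ReLU architecture with*
$$D\le C\big(1+\beta^{-1}\log_B(nd)\big),\qquad P\le C(n+dBD),$$
*with the following property. With probability at least $1-3/n$, every labeling by signs is interpolated by a network $f$ with $\|\nabla f\|_p\le1/(nd)$ for all $1\le p\le(1-\beta)d$.*

The proof is in Appendix D. Suppose that $n\ge d^2$ and take $B=\lceil\sqrt n\,\rceil$. The architecture then has depth $O(1/\beta)$ and $O(n/\beta)$ weights. For uniform random labels, the infimum over its interpolants satisfies, with high probability,
$$\inf_f\|\nabla f\|_p\ \begin{cases}\le 1/(nd)&\text{if }p\le(1-\beta)d,\\[2pt] \ge c_\beta\sqrt{d/\log n}&\text{if }p\ge(1+\beta)d.\end{cases}$$

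## 5 The price of finite precision

The networks in Theorem 4.2 store a quantized copy of an entire data point in a single weight. We now limit the description length of the model to order $b$ bits per sample. The law then extends to exponents far below $d$.

**Theorem 5.1.** *Let $p\in[1,\infty]$ and $b\ge1$.*

*(a) Suppose that $\mathcal F$ is covered by $e^{bn}$ balls of radius $\varepsilon/32$ in the uniform norm on a Borel set $\mathcal X$. With probability at least $1-n\mu(\mathcal X^c)-Ce^{-cn\varepsilon^2}$, every $f\in\mathcal F$ that fits the data satisfies*
$$\|\nabla f\|_p\ge c\,\varepsilon\sqrt{d/b}\;\exp\Big(-\frac{Cb}{\varepsilon p}\Big).$$

*(b) Suppose that $100\log n\le b\le d$. There is a class of at most $e^{bn}$ functions such that, with probability at least $1-1/n$, every labeling by signs is interpolated by a member with*
$$\|\nabla f\|_p\le C\sqrt{d/b}\;\exp\Big(-\frac{cb}{p}\Big).$$
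*These functions are ReLU networks of depth $O(\log n)$ with $O(bn)$ weights of magnitude $O(\sqrt d)$.*

The proof is in Appendix E. For fixed $\varepsilon$, the full law holds when $p\gtrsim b$, and it fails by an exponential factor when $p\ll b$.

For networks with polynomially bounded weights, take $\mathcal X$ to be the ball of radius $n$. Rounding the weights as in [BS21] gives $b=\widetilde O(1+PD/n)$. Up to depth and logarithmic factors, the critical exponent is then the number of parameters per sample.

Part (b) also shows that Theorem 3.1 is sharp. A finite class has pseudo-dimension at most $\log_2|\mathcal F|$. For $200\,n\log n\le V\le nd$, the choice $b=V/(2n)$ therefore gives a class of pseudo-dimension at most $V$ whose interpolants are $C\sqrt{nd/V}$-Lipschitz.

## 6 Related work

The closest result is [BS21], from which we take the reduction to a correlation with the noise. Theorem 5.1 refines their union bound and their projection construction. Their law allows mixtures of arbitrary isoperimetric distributions, a wider family than ours, but it concerns $p=\infty$ and bounded parameters. It has been extended to general inputs [WHZ23], to log-concave inputs [Pet26], and to vector outputs and dependent data [Mod26], always for the Lipschitz constant. Shmalo [Shm26] removes the weight bound for two-layer networks with piecewise linear activations, up to a logarithmic factor.

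Gao et al. [GCL+19] prove an $\Omega(nd)$ bound on the VC dimension of classes that robustly interpolate *every* well-separated data set. Their argument chooses the data, whereas ours applies to a typical sample. Dohmatob [Doh21] and Bombari, Kiyani and Mondelli [BKM23] study average-case gradient norms for random feature and neural tangent models. Theorem 5.1(b) shows that lower bounds of that kind must use more than the size of the model.

The role of $p=d$ in unrestricted interpolation comes from the Sobolev embedding theorem. It is studied for graph-based learning in [NSZ09, ECRWJ16], whose spike profiles we discretize in Appendices C and D. Appendix D also uses the sawtooth functions of Telgarsky [Tel16] and digit extraction as in [BHLM19]. Storing data in high-precision weights is a known device in memorization [VYS22].

## 7 Conclusion and open problems

The law of robustness needs neither a worst-case norm nor bounded weights. In terms of pseudo-dimension, it holds for the $L^p$ norm of the gradient exactly when $p>d$. Below that exponent, robustness is governed by description length.

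Our rotation argument requires inputs that are Lipschitz images of a Gaussian. We do not know whether isoperimetry alone suffices, even for $p=\infty$. For ReLU networks, we locate the transition to within an arbitrarily small multiple of $d$, but we do not determine the optimal norm at $p=d$. Our construction needs several layers, so the critical exponent for two-layer networks may be smaller. The optimal dependence on $\alpha$ in (4), and on the depth in Corollary 4.1, also remains open.

## A Proof of Theorem 3.1

In all appendices we multiply the inputs by $\sqrt d$, so that they have law $\gamma=N(0,I_d)$. We write $[f]_p=\|\nabla f\|_{L^p(\gamma)}$ in these coordinates. The norm in the main text is $\sqrt d\,[f]_p$. We use three standard results.

**(T1) Gaussian Poincaré inequality [Pis86].** For bounded, locally Lipschitz $f$ and $q\ge1$,
$$\|f-\mathbb Ef\|_{L^q(\gamma)}\le C_0\sqrt q\,[f]_q .$$

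**(T2) Haussler's bound [Hau95].** Let $\nu$ be a probability measure and $\eta\in(0,1]$. A class of $[0,1]$-valued functions of pseudo-dimension at most $V$ contains an $\eta$-net in $L^1(\nu)$ of size at most $e(V+1)(2e/\eta)^V$.

**(T3) Dudley's bound [Ver18, Theorem 8.1.6].** Let $H\ni0$ be a countable subset of the ball of radius $R$ about the origin of a normed space, with covering numbers $N(\eta)$. Suppose that $Y(0)=0$ and $\|Y(h)-Y(h')\|_{\psi_2}\le K\|h-h'\|$. Then, with probability at least $1-2e^{-u^2}$,
$$\sup_{h\in H}|Y(h)|\le CK\Big(\int_0^R\sqrt{\log N(\eta)}\,d\eta+uR\Big).$$

Clipping functions to $[-1,1]$ does not increase the training error, the gradient norm or the pseudo-dimension. We may therefore assume $|f|\le1$ in the lower bounds. The next lemma is the reduction of [BS21].

**Lemma A.1.** *With probability at least $1-6e^{-n\varepsilon^2/800}$, every $f$ that fits the data satisfies*
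$$\frac1n\sum_i\xi_i\big(f(x_i)-m\big)\ge\frac\varepsilon4\qquad\text{for all }m\in[-1,1].$$

Set $\Lambda=V/n+\log(1/\varepsilon)+1/\alpha\ge1$ and $s=c_1\varepsilon\alpha/\sqrt\Lambda$, where $c_1\in(0,1)$. Then $\log(3/s)\le(\log(3/c_1)+2)\Lambda$. Apply Lemma 3.1 to $\{f\in\mathcal F:[f]_p\le s\}$. Its right-hand side is at most
$$C\varepsilon c_1\sqrt{\log(3/c_1)+3},$$
which is less than $\varepsilon/4$ for a small universal $c_1$. By Lemma A.1 with $m=\mathbb Ef$, no function in this subclass fits the data. This proves (4).

For the second assertion, condition on the inputs. The process $f\mapsto n^{-1}\sum_i\xi_if(x_i)$ satisfies the hypothesis of (T3) in the empirical $L^2$ norm, with $K=C/\sqrt n$. By (T2), its supremum is at most $C(\sqrt V+u)/\sqrt n$ with probability at least $1-2e^{-u^2}$. Take $u=c\varepsilon\sqrt n$. If $V\le c\varepsilon^2n$ with $c$ small, the supremum is less than $\varepsilon/4$, so no function fits. Otherwise $n\le CV/\varepsilon^2$, and substituting this in the denominator of (4) gives the last assertion. ∎

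**Proof of Lemma A.1.** Let $g(x)=\mathbb E[y\mid x]$. By Hoeffding's inequality, with the stated probability the empirical averages of $\xi_i^2-\sigma^2$, of $\xi_ig(x_i)$ and of $\xi_i$ are all at most $\varepsilon/10$ in absolute value. Since
$$(y_i-f(x_i))^2\ge\xi_i^2+2\xi_i\big(g(x_i)-f(x_i)\big),$$
condition (1) gives $\frac2n\sum_i\xi_i(f(x_i)-m)\ge\varepsilon-5\varepsilon/10$. ∎

## B Proof of Lemma 3.1

The supremum is unchanged if we replace $\mathcal F$ by a countable subset that is dense for locally uniform convergence. We do so, which makes all suprema below measurable.

**Step 1: a representation by gradients.** For $0<\theta<\pi/2$, define
$$Q_\theta f(x)=\mathbb E f(x\cos\theta+G\sin\theta),\qquad G\sim\gamma .$$
Differentiating the Gaussian density gives
$$\nabla Q_\theta f(z)=\cot\theta\;\mathbb E\big[f(z\cos\theta+G\sin\theta)\,G\big]. \tag{5}$$

For fixed $x$, the quantity $Q_\theta Q_{\theta'}f(x)$ is a smooth function of $\cos\theta\cos\theta'$. Its derivative along the diagonal $\theta=\theta'$ is therefore twice its partial derivative in $\theta$. Along the diagonal it tends to $f(x)$ as $\theta\to0$, and to $\mathbb Ef$ as $\theta\to\pi/2$. Hence
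$$f(x)-\mathbb Ef=2\int_0^{\pi/2}\mathbb E\big\langle\nabla Q_\theta f(x\cos\theta+G\sin\theta),\ x\sin\theta-G\cos\theta\big\rangle\,d\theta. \tag{6}$$

Draw $G_1,\dots,G_n\sim\gamma$ independently of each other and of the data, and write $\mathbb E_G$ for expectation over them alone. Put
$$Z_i=x_i\cos\theta+G_i\sin\theta,\qquad W_i=x_i\sin\theta-G_i\cos\theta .$$
For fixed $\theta$, these are $2n$ independent standard Gaussian vectors.

Given $Z=(Z_i)$, let $\nu$ be the law of $(I,\ Z_I\cos\theta+G'\sin\theta)$, where $I$ is uniform on $\{1,\dots,n\}$ and $G'\sim\gamma$ is independent. For $h\in L^2(\nu)$, define
$$u_i(h)=\mathbb E_{G'}\big[h(i,Z_i\cos\theta+G'\sin\theta)\,G'\big],\qquad Y_\theta(h)=\frac1n\sum_i\xi_i\langle u_i(h),W_i\rangle .$$
We regard each $f\in\mathcal F$ as a function of the second coordinate. Then (5) and (6) give
$$\frac1n\sum_i\xi_i\big(f(x_i)-\mathbb Ef\big)=2\int_0^{\pi/2}\cot\theta\;\mathbb E_G\,Y_\theta(f)\,d\theta. \tag{7}$$
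This identity holds for every data set and every $f$.

**Step 2: a uniform bound at each angle.** Let $A_\theta(f)=\|\nabla f\|_{L^4(\nu)}$. The following lemma is proved at the end of this appendix.

**Lemma B.1.** *There are random variables $\Gamma_\theta\ge0$, not depending on $f$, such that*
$$|Y_\theta(f)|\le2\sin\theta\,\big(A_\theta(f)+s\big)\,\Gamma_\theta\quad\text{for all }f\in\mathcal F,$$
*and*
$$(\mathbb E\,\Gamma_\theta^n)^{1/n}\le C\sqrt{\frac Vn+\log\frac3{s\sin\theta}} .$$

**Step 3: the size of the gradients.** For $0<a<1$, the density of $N(ax,(1-a^2)I_d)$ with respect to $\gamma$, evaluated at $z$, is
$$(1-a^2)^{-d/2}\exp\Big(\frac{|x|^2}2-\frac{|x-az|^2}{2(1-a^2)}\Big)\le(1-a^2)^{-d/2}e^{|x|^2/2}.$$
Given $x_i$, the point $Z_i\cos\theta+G'\sin\theta$ has this law with $x=x_i$ and $a=\cos^2\theta$. Moreover $1-a^2\ge\sin^2\theta$. Since $p>d\ge8$ and $[f]_p\le s$, Jensen's inequality yields
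$$\mathbb E_G\,A_\theta(f)^4\le s^4(\sin\theta)^{-4d/p}M,\qquad M=\frac1n\sum_ie^{2|x_i|^2/d}. \tag{8}$$
For $p=\infty$ this is immediate.

Each summand of $M$ has $L^{d/8}$ norm $16$, because $\mathbb Ee^{|x|^2/4}=2^{d/2}$. By the inequalities of Minkowski and Markov, $M\le16e^8$ with probability at least $1-e^{-d}$.

**Step 4: integration over the angle.** On this event, combine (7), Lemma B.1 and (8), using Cauchy–Schwarz in $\mathbb E_G$. Simultaneously for all $f\in\mathcal F$, the left side of (7) is at most $Cs\,\Xi$, where
$$\Xi=\int_0^{\pi/2}\cos\theta\,(\sin\theta)^{\alpha-1}\big(\mathbb E_G\Gamma_\theta^2\big)^{1/2}d\theta .$$
Since $n\ge2$, the inequalities of Minkowski and Jensen and the substitution $t=\sin\theta$ give
$$(\mathbb E\,\Xi^n)^{1/n}\le C\int_0^1t^{\alpha-1}\sqrt{\frac Vn+\log\frac3{st}}\;dt\le\frac C\alpha\sqrt{\frac Vn+\log\frac3s+\frac1\alpha}.$$
The last step is Jensen's inequality for the density $\alpha t^{\alpha-1}$, under which $\log(1/t)$ has mean $1/\alpha$. By Markov's inequality, $\Xi$ exceeds $e$ times this bound with probability at most $e^{-n}$. ∎

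**Proof of Lemma B.1.** Fix $\theta$ and condition on $Z$. The pairs $(\xi_i,W_i)$ remain independent across $i$, and each $W_i$ has law $\gamma$. Also $|\xi_i|\le2$ and
$$\mathbb E[\xi_i\mid Z_i,W_i]=\mathbb E[\xi_i\mid x_i,G_i]=0 .$$
Thus $\xi_i\langle u,W_i\rangle$ is centered and has $\psi_2$ norm at most $C|u|$.

The coordinates of $G'$ are orthonormal, so Bessel's inequality gives $n^{-1}\sum_i|u_i(h)|^2\le\|h\|_{L^2(\nu)}^2$. Summing independent sub-Gaussian variables, we obtain
$$\|Y_\theta(h)\|_{\psi_2}\le\frac C{\sqrt n}\|h\|_{L^2(\nu)} . \tag{9}$$
The map $Y_\theta$ is linear, and it vanishes on functions of the index $i$ alone.

We use this last fact to center each function separately at each index. Let $r_f$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,(A_\theta(f)+s)\sin\theta\}$. Let $m_f(i)$ be a point of $r_f\mathbb Z\cap[-1,1]$ nearest to $Q_\theta f(Z_i)$. Set
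$$h_f(i,z)=\frac{f(z)-m_f(i)}{r_f},\qquad H=\{h_f:f\in\mathcal F\}\cup\{0\},\qquad\Gamma_\theta=\sup_{h\in H}|Y_\theta(h)| .$$
The set $H$ is determined by $Z$. Since $Y_\theta(f)=r_fY_\theta(h_f)$ and $r_f\le2(A_\theta(f)+s)\sin\theta$, the first claim follows.

Next, $\|h_f\|_{L^4(\nu)}\le C_1$ for a universal $C_1\ge2$. If $r_f=1$, this holds because $|h_f|\le2$. Otherwise $r_f\ge A_\theta(f)\sin\theta$, and (T1) applied at each index gives
$$\|f-m_f\|_{L^4(\nu)}\le2C_0A_\theta(f)\sin\theta+r_f\le(2C_0+1)r_f .$$

We now bound the covering numbers of $H$ in $L^2(\nu)$. Each dyadic value $r\ge s\sin\theta$ of $r_f$ allows at most $(3/r)^n$ vectors $m_f$. Hence the pair $(r_f,m_f)$ takes at most $2(3/(s\sin\theta))^n$ values. The functions $h_f$ that share one value form a class of pseudo-dimension at most $V$. Indeed, if they shatter the pairs $((i_j,z_j),t_j)$, then $\mathcal F$ shatters the pairs $(z_j,\ rt_j+m(i_j))$.

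Fix $\eta\le C_1$ and clip these functions at $\pm T$, where $T=4C_1^2/\eta$. This moves each of them by at most $C_1^2/T=\eta/4$ in $L^2(\nu)$. Clipped functions satisfy $\|h-h'\|_2^2\le2T\|h-h'\|_1$. By (T2), each clipped class therefore has an $(\eta/2)$-net in $L^2(\nu)$ of size at most $e(V+1)(32eT^2/\eta^2)^V$. It follows that
$$\log N(\eta)\le Cn\log\frac3{s\sin\theta}+CV\log\frac{2C_1}\eta .$$
By (9) and (T3), with conditional probability at least $1-2e^{-u^2}$,
$$\Gamma_\theta\le C\sqrt{\frac Vn+\log\frac3{s\sin\theta}}+\frac{Cu}{\sqrt n}.$$
Integrating this tail and averaging over $Z$ proves the moment bound. ∎

## C Proof of Theorem 4.1

We first record a fact about grids. If $g\sim N(0,1)$, $0<h\le1$ and $a\in\mathbb R$, then
$$\mathbb P\big(\operatorname{dist}(g,a+h\mathbb Z)<\delta h\big)\le3\delta. \tag{10}$$
Indeed, the normal density $\varphi$ is unimodal, so $\sum_k\varphi(t+kh)\le1/h+\varphi(0)$ for every $t$. Integrating over an interval of length $2\delta h$ gives (10).

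**The class.** Set $\delta=\eta/(12nd)$ and let $J$ be a large integer. Let $D_j(a)$ be the half-open dyadic cube of side $2^{-j}$ containing $a$. Define
$$\psi_j(x)=\min\Big\{1,\frac{\operatorname{dist}(x,\partial D_j(x))}{\delta2^{-j}}\Big\},\qquad\phi_a(x)=\min\Big\{1,\frac2J\sum_{j=J+1}^{2J}\psi_j(x)\mathbf 1\{x\in D_j(a)\}\Big\}.$$
The $j$th summand is $(2^j/\delta)$-Lipschitz, since $\psi_j$ vanishes on the boundaries of the cubes. The class consists of the functions
$$f_S=-1+2\max_{a\in S}\phi_a,\qquad S\subset\mathbb R^d,\quad|S|\le n,$$
where an empty maximum is zero.

**Pseudo-dimension.** Only thresholds $t\in[-1,1)$ can occur in a shattered set. For such $t$, let
$$E_{x,t}=\{a:-1+2\phi_a(x)>t\}.$$
Then $f_S(x)>t$ if and only if $S$ meets $E_{x,t}$.

The value $\phi_a(x)$ is a nondecreasing function of the number of cubes $D_{J+1}(x)\supset\dots\supset D_{2J}(x)$ that contain $a$, and it is zero if none does. So $E_{x,t}$ is empty or a dyadic cube. In a shattered set, none of these sets is empty and none contains another. They are therefore disjoint. Some $S$ meets all of them, so there are at most $n$.

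**Interpolation.** By (10), $\mathbb P(\psi_j(x_i)<1)\le3d\delta$. By Markov's inequality, this event occurs at more than half of the $J$ levels with probability at most $6d\delta$. Hence $\phi_{x_i}(x_i)=1$ for all $i$, except with probability $\eta/2$.

Two samples share a cube of level $J+1$ with probability at most $n^22^{-Jd}$, which is below $\eta/2$ for large $J$. Outside these two events, $f_S$ with $S=\{x_i:y_i=1\}$ interpolates the labels.

**Gradient norm.** Where $j\in\{J+1,\dots,2J\}$ is the last level with $x\in D_j(a)$, we have $|\nabla\phi_a(x)|\le4\cdot2^j/(J\delta)$ almost everywhere. Since $\gamma(D_j(a))\le2^{-jd}$, it follows that $[\phi_a]_d^d\le J(4/(J\delta))^d$. Almost everywhere, $|\nabla f_S|^d\le2^d\sum_{a\in S}|\nabla\phi_a|^d$. Therefore
$$[f_S]_d\le8\,n^{1/d}\delta^{-1}J^{1/d-1},$$
which is at most $\eta/\sqrt d$ for large $J$. ∎

## D Proof of Theorem 4.2

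Set $R=nd$ and $\delta=1/(6n^2d)$. Let $J$ be the least integer such that, with $K=B^J$,
$$h:=2R/K\le(nd)^{-6/\beta}.$$
Then $J\le C(1+\beta^{-1}\log_B(nd))$. Divide $[-R,R)^d$ into cubes of side $h$.

We require that every coordinate of every sample lie in $(-R,R)$ and at distance at least $2\delta h$ from the grid, and that no two samples share a cube. By Chebyshev's inequality, by (10), and by the bound $n^2h^d\le1/n$, each of these three conditions fails with probability at most $1/n$.

Recall that a continuous piecewise linear function of one variable with $m$ pieces is computed by one hidden layer with $O(m)$ weights. For each coordinate $l$, the network first computes $u_l$, the number $(x^{(l)}+R)/(2R)$ clipped to $[0,1]$.

**A bump in every cube.** The map $u\mapsto\operatorname{dist}(Bu,2\mathbb Z)$ has $B$ pieces on $[0,1]$, and its $J$th iterate is $u\mapsto\operatorname{dist}(Ku,2\mathbb Z)$. Applying $z\mapsto\min(z,1-z)$ then gives $t_l=\operatorname{dist}(Ku_l,\mathbb Z)$. Put
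$$\psi(x)=\Big(1-\sum_{l=1}^d(2-t_l/\delta)_+\Big)_+ .$$
This function takes values in $[0,1]$, equals one at every sample, and is $\sqrt d/(\delta h)$-Lipschitz. It vanishes unless $t_l>\delta$ for all $l$.

**The address of a cube.** Choose a continuous function $\rho$ with $O(B)$ linear pieces that equals the fractional part of $Bu$ whenever $u\in[0,1]$ and $\operatorname{dist}(Bu,\mathbb Z)\ge\delta/K$.

If $t_l>\delta$, then $\operatorname{dist}(B^ju_l,\mathbb Z)>\delta/K$ for all $j\le J$. By induction, the $j$th iterate $\rho^{\circ j}(u_l)$ is the fractional part of $B^ju_l$. Hence, wherever $\psi(x)>0$,
$$a(x):=\sum_{l=1}^dK^{l-1}\big(Ku_l-\rho^{\circ J}(u_l)\big)=\sum_{l=1}^dK^{l-1}\lfloor Ku_l\rfloor .$$
This integer identifies the cube containing $x$.

**Selecting the cubes.** Let $\ell:\mathbb R\to[0,1]$ be a sum of at most $n$ hat functions, equal to one at the addresses of the positive samples and zero at all other integers. Define
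$$f(x)=-1+2\big(\psi(x)+\ell(a(x))-1\big)_+ .$$
The network has depth $O(J)$ and $O(n+dBJ)$ weights. Only the weights of $\ell$ depend on the data.

Let $E$ be the union of the cubes that contain positive samples. Where $\psi=0$, we have $f=-1$ because $\ell\le1$. Where $\psi>0$, we have $\ell(a(x))=\mathbf 1_E(x)$. Thus $f=-1+2\psi\mathbf 1_E$ everywhere, and $f$ interpolates the labels.

Finally, $\gamma(E)\le nh^d$ and $d/p-1\ge\beta$. Therefore
$$\sqrt d\,[f]_p\le\frac{2d}{\delta h}(nh^d)^{1/p}\le12n^3d^2h^{\beta}\le\frac1{nd}.\qquad∎$$

## E Proof of Theorem 5.1

**Part (a).** Clip the class to $[-1,1]$, which preserves the covering assumption. Set
$$\lambda=\frac{96b}\varepsilon,\qquad s=\frac1{8eC_0}\sqrt{\frac\varepsilon\lambda}\;e^{-4\lambda/p}.$$
The subclass $\{f:[f]_p\le s\}$ contains an $(\varepsilon/16)$-net on $\mathcal X$ of size at most $e^{bn}$.

Work on the event of Lemma A.1, and suppose that all samples lie in $\mathcal X$. Suppose that some $f$ in the subclass fits the data, and let $g$ be a net point within $\varepsilon/16$ of it. Lemma A.1 with $m=\mathbb Eg$, together with $|\xi_i|\le2$, gives $n^{-1}\sum_i|f(x_i)-\mathbb Eg|\ge\varepsilon/8$. Hence
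$$\frac1n\sum_i|g(x_i)-\mathbb Eg|\ge\frac\varepsilon{16}. \tag{11}$$

We bound the probability of (11) for a fixed $g$. Let $X=|g(x)-\mathbb Eg|\le2$ with $x\sim\gamma$. For $\varepsilon/32\le t\le2$, take $q=\min(p,2\lambda t)\ge1$, so that $\sqrt q/t\le8\sqrt{\lambda/\varepsilon}$. By (T1) and Markov's inequality,
$$\mathbb P(X>t)\le\big(C_0\sqrt q\,s/t\big)^q\le e^{-q(1+4\lambda/p)}\le e^{-2\lambda t}.$$
Integrating gives $\mathbb Ee^{\lambda X}\le e^{\lambda\varepsilon/32}+1\le2e^{3b}$. By Chernoff's bound, (11) has probability at most $(2e^{-3b})^n$.

A union bound over the net gives $(2e^{-2b})^n\le e^{-n}$. Outside this event every fitting function has $[f]_p>s$, which is the claimed bound.

**Part (b).** Let $k=\lfloor b\rfloor$, so that $96\log n\le k\le d$. Let $\mathcal U$ be the set of $2^k$ unit vectors whose first $k$ coordinates are $\pm k^{-1/2}$. For $S\subseteq\mathcal U$ with $|S|\le n$, put
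$$f_S(x)=-1+2\max_{u\in S}\min\Big\{1,\Big(\frac{4\langle u,x\rangle}{\sqrt k}-1\Big)_+\Big\},$$
where an empty maximum is zero. There are at most $(2^k+1)^n\le e^{bn}$ such functions. Computing the maximum by a binary tree gives a network of the stated size.

Let $u_i\in\mathcal U$ have the signs of the first $k$ coordinates of $x_i$. Then $\langle u_i,x_i\rangle$ is a 1-Lipschitz function of $x_i$ with mean $\sqrt{2k/\pi}\ge\frac34\sqrt k$. For $j\ne i$, the variable $\langle u_i,x_j\rangle$ is standard normal. By Gaussian concentration,
$$\langle u_i,x_i\rangle\ge\sqrt k/2\quad\text{and}\quad\langle u_i,x_j\rangle\le\sqrt k/4\qquad\text{for all }i\ne j,$$
except with probability $n^2e^{-k/32}\le1/n$. On this event, $f_S$ with $S=\{u_i:y_i=1\}$ interpolates the labels.

The gradient of $f_S$ has norm at most $8/\sqrt k$, and it vanishes outside a set of measure $ne^{-k/32}\le e^{-k/48}$. Hence $[f_S]_p\le8k^{-1/2}e^{-k/(48p)}$. ∎
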